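# Effective Resistance in Equivariant PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well Lipschitz equivariant models generalise under the squared loss. The answer is the value of a design problem on the orbit space: connect the $n$ training inputs to ground with little wire and small effective resistance. This value bounds the generalisation error for every compact group, orthogonal representation and data distribution, with no dependence on the output dimension. If the output consists of at least $m+\log n$ channels of dimension $m$, the bound is sharp up to an absolute constant for every input space and every input distribution. For any fixed output representation over a doubling orbit space, it is sharp up to $O(\sqrt{\log\log n})$. A variant gives the minimax excess risk of proper learners. The order of the covering numbers, by contrast, does not determine the generalisation error.

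## 1 Introduction

Elesedy (2022) analyses equivariant models in two steps. Theorem 4.1 of that paper moves the learning problem to a set of orbit representatives, under two assumptions on the data. Theorem 5.2 then bounds the uniform deviation of the squared loss, over a Lipschitz class with values in $\mathbb R^d$, by covering numbers of the inputs and outputs.

Petrache & Trivedi (2023) noted an error in the proof of the second theorem. The repaired argument gives a rate of about $n^{-1/(p+2)}$ when the representatives have dimension $p$, with constants that grow with $d$ (see Appendix A). Their own bound is of order $n^{-1/d_0}$, where $d_0>2$ is the doubling dimension of a set of representatives in the joint input–output space. Both results are upper bounds only, and both depend on a choice of representatives.

We identify the quantity that governs the error. Think of the orbit space as a region in which wire can be laid, with the ground at distance $\sup_h|h(x)|$ from the point $x$. Spend one unit of wire so as to minimise the average effective resistance $\bar R$ from the training inputs to the ground. The generalisation error is then of order $\sqrt{\bar R/n}$, in the two-sided sense described below.

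**Contributions** Section 2 defines the resistance functional, and Proposition 3.1 identifies it exactly with an optimisation over invariant maps. Theorem 4.1 shows that it controls equivariant models from above and below. Our main result is Theorem 5.1, a two-sided, distribution-dependent replacement for Elesedy's Theorem 5.2. It needs neither a cross-section nor assumptions on the data. Theorem 5.2 does the same for the excess risk of the best proper learner.

The upper and lower bounds differ by a power of an explicit factor $\kappa_n$. This factor is at most $\sqrt2$ for outputs with enough channels. We have not removed it in general. Proofs are in the appendix.

## 2 Preliminaries

**Notation and Technicalities** The input space $(\mathcal X,\rho)$ is a separable metric space. A compact, Hausdorff, second countable group $\mathcal G$ acts measurably on $\mathcal X$, not necessarily by isometries. It also acts on $V=\mathbb R^d$ by a continuous orthogonal representation. We write $|\cdot|$ for Euclidean norms, $\mathcal Y$ for the unit ball of $V$, and $\operatorname{clip}_r$ for the projection onto the ball of radius $r$. The letters $C,c$ without subscripts denote positive absolute constants.

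We write $V=\mathbb R^{m\times k}$, with $\mathcal G$ acting by left multiplication, and call the $k$ columns *channels*. Every representation has this form with $k=1$.

**Invariance and Equivariance** Our hypothesis class is
$$\mathcal H=\{h:\mathcal X\to\mathcal Y\ :\ h(gx)=gh(x),\ \ |h(x)-h(x')|\le\rho(x,x')\ \text{ for all } g,x,x'\}.$$
It is convex and symmetric. It is also compact and metrisable under pointwise convergence, so suprema over it are measurable. Upper bounds on its uniform deviation apply to all its subclasses.

**PAC Learning** Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of a random element $(X,Y)$ of $\mathcal X\times\mathcal Y$. Put $\ell_h(x,y)=|h(x)-y|^2-|y|^2$ and $L(h)=\mathbb E\,\ell_h(X,Y)$. Subtracting $|y|^2$ affects no comparison between hypotheses. The generalisation error is
$$\Delta_n=\sup_{h\in\mathcal H}\Big|L(h)-\frac1n\sum_{i=1}^n\ell_h(X_i,Y_i)\Big|.$$
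We also consider
$$\mathsf U_n=\sup_{(X,Y)}\mathbb E\Delta_n,\qquad \mathsf M_n=\inf_{\hat h}\sup_{(X,Y)}\Big(\mathbb E L(\hat h)-\min_{\mathcal H}L\Big).$$
The infimum is over proper algorithms, that is, those with values in $\mathcal H$, as in Elesedy (2022).

### 2.1 The Orbit Space

Let $\rho_{\mathcal G}$ be the supremum of all $\mathcal G$-invariant pseudometrics bounded by $\rho$. It is itself such a pseudometric. Since $|h(x)-h(x')|$ is one of them, every $h\in\mathcal H$ is 1-Lipschitz for $\rho_{\mathcal G}$.

**Definition 2.1.** The *orbit distance* and the *amplitude* are
$$\bar\rho(x,x')=\inf_{g}\rho_{\mathcal G}(x,gx'),\qquad a(x)=\sup_{h\in\mathcal H}|h(x)|.$$

The amplitude is 1-Lipschitz for $\bar\rho$. Let $D\in[0,\infty]$ be the doubling dimension of $\bar\rho$, so that each ball is covered by $2^D$ balls of half its radius.

**Definition 2.2 (Resistance functional).** Let $\mathbf x=(x_1,\dots,x_n)$ and $\beta\in\{0,1\}$. A *network* consists of a finite list $x_1,\dots,x_N\in\mathcal X$ extending $\mathbf x$, conductances $c_{ij}\ge0$ for $i<j$, and conductances to ground $b_i>0$. Its volume, and its energy on $\mathbb R^N$, are
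$$B=\sum_{i<j}c_{ij}\bar\rho(x_i,x_j)^2+\sum_i b_i\,a(x_i)^2,$$
$$\mathcal E(f)=\sum_{i<j}c_{ij}(f_i-f_j)^2+\sum_i b_if_i^2+\beta\sum_{i\le n}f_i^2 .$$
The effective resistance from vertex $i$ to ground is $R_i=\sup_{f\ne0}f_i^2/\mathcal E(f)$. We define
$$\Gamma_\beta(\mathbf x)=\frac1{2n}\inf_{\text{networks}}\Big(B+\sum_{i\le n}R_i\Big).$$

A wire of length $l$ and conductance $c$ has volume $cl^2$, which explains the name of $B$. Rescaling the conductances gives $n\Gamma_0=\inf(B\sum_{i\le n}R_i)^{1/2}$, the description in the introduction. In $\Gamma_1$, each training input also receives a free unit conductance to ground, so $\Gamma_1\le\Gamma_0$.

## 3 Learning with Invariant Models

Call $\Phi:\mathcal X\to\mathbb R^n$ *admissible* if it is 1-Lipschitz for $\bar\rho$ and $|\Phi|\le a$. The first condition says exactly that $\Phi$ is invariant and 1-Lipschitz for $\rho$. The resistance functional measures how well such a map can fit $n$ orthonormal labels.

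**Proposition 3.1.** For every $\mathbf x$ and $\beta\in\{0,1\}$,
$$n\Gamma_\beta(\mathbf x)=\max_{\Phi\ \mathrm{admissible}}\ \sum_{i=1}^n\Big(\Phi_i(x_i)-\frac\beta2|\Phi(x_i)|^2\Big).$$

In particular, $\Gamma_\beta$ is continuous in $\mathbf x$.

**Example 3.2 (Separated orbits).** Let the representation be trivial, so that $a\equiv1$, and let distinct orbits be at distance at least 2. Suppose the sample meets $q$ orbits, with multiplicities $n_1,\dots,n_q$. Optimising on each orbit gives $n\Gamma_0=\sum_j\sqrt{n_j}$ and $n\Gamma_1=q/2$.

**Example 3.3 (A group of order two).** Let $s$ be a decreasing homeomorphism of $[0,1]$ with $s\circ s=\mathrm{id}$ and $s'=0$ almost everywhere. One is obtained by joining a singular decreasing homeomorphism $[0,\frac12]\to[\frac12,1]$ to its inverse. Let $s$ act coordinatewise on the Euclidean cube $[0,1]^p$, and trivially on $V$.

We have $\rho_{\mathcal G}(x,x')\le\rho(sx,sx')$. So the Lipschitz function $\rho_{\mathcal G}(\cdot,x_0)$ has zero derivative almost everywhere on each coordinate line. Hence $\rho_{\mathcal G}=0$ and $\Gamma_0=n^{-1/2}$.

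On the other hand, the closure of any cross-section and its image under $s$ cover the cube, so both have interior. Every cross-section therefore has covering numbers of order $t^{-p}$ at scale $t$. Bounds based on these numbers miss the change of exponent.

## 4 Learning with Equivariant Models

We first specify the labels used in the lower bounds. Fix a dense sequence in $\mathcal H$. If $a(x)>0$, let $h^x$ be its first member with $|h^x(x)|>a(x)/2$, and put $e(x)=h^x(x)/|h^x(x)|$. Otherwise put $e(x)=0$. The choice of $h^x$ depends only on the orbit of $x$, and $e$ is measurable and equivariant. A *rotated label* at $x$ is $e(x)O$, where $O$ is a Haar-distributed $k\times k$ orthogonal matrix. For $k=1$ this is $\pm e(x)$.

Define
$$\kappa_n=\min\left\{\sqrt{1+\frac{m+\log n}{k}},\ \ \sqrt{d\,(d+D+\log\log 3n)}\right\}.$$
Given inputs $\mathbf x$ and labels $Y_1,\dots,Y_n$, write $\langle u,Y\rangle_n=\sum_{i\le n}\langle u(x_i),Y_i\rangle$ and $\|u\|_n^2=\sum_{i\le n}|u(x_i)|^2$. Set
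$$Z_\beta=\sup_{h\in\mathcal H}\Big(\langle h,Y\rangle_n-\frac\beta2\|h\|_n^2\Big).$$

**Theorem 4.1.** Let $\mathbf x\in\mathcal X^n$ and $\beta\in\{0,1\}$.

(a) If the $Y_i\in\mathcal Y$ are independent and centred, then $\mathbb EZ_\beta\le n\Gamma_\beta(\mathbf x)$.

(b) If the $Y_i$ are independent rotated labels at the $x_i$, then $\mathbb EZ_\beta\ge c\,n\Gamma_\beta(\mathbf x)/\kappa_n$.

An equivariant map need not correspond to a Lipschitz map on the orbit space, because a continuous choice of representatives may not exist. The theorem shows that this obstruction costs nothing in the upper bound. Up to the factor $\kappa_n$, the representation matters only through the scalar function $a$.

**Example 4.2 (Angular frequency).** Let $\mathrm{SO}(2)$ rotate the unit disc and act on $V=\mathbb C$ by $e^{\mathrm i\omega\theta}$, for an integer $\omega\ge1$. Equivariance gives $|e^{\mathrm i\omega\theta}-1||h(x)|\le|e^{\mathrm i\theta}-1||x|$. Letting $\theta\to0$ yields $a(x)\le|x|/\omega$. The hypothesis $|x|e^{\mathrm i\omega\arg x}/\omega$ attains equality. The orbit space is $[0,1]$ for every $\omega$, but the ground moves closer as $\omega$ grows.

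## 5 Implications for Sample Complexity

Write $\mathbf X=(X_1,\dots,X_n)$.

**Theorem 5.1 (Generalisation error).** For every distribution of $(X,Y)$ we have $\mathbb E\Delta_n\le8\,\mathbb E\Gamma_0(\mathbf X)$. Moreover, with probability at least $1-\delta$,
$$\Delta_n\le 8\,\Gamma_0(\mathbf X)+9\sqrt{\frac{\log(4/\delta)}{n}}.$$
Conversely, let $X$ have any distribution and let $Y$ be a rotated label at $X$. Then
$$\mathbb E[\Delta_n\mid\mathbf X]\ge c\,\Gamma_0(\mathbf X)/\kappa_n .$$

Thus, for each input distribution separately,
$$\frac{c}{\kappa_n}\,\mathbb E\Gamma_0(\mathbf X)\ \le\ \sup_{Y\mid X}\mathbb E\Delta_n\ \le\ 8\,\mathbb E\Gamma_0(\mathbf X).$$
If $k\ge m+\log n$, the two sides agree up to an absolute constant, whatever the space and the action. If $d$ is fixed and $D<\infty$, they agree up to $O(\sqrt{\log\log n})$. This includes scalar outputs.

Uniform deviations can overstate the difficulty of learning with the squared loss. The free conductances in $\Gamma_1$ account for the difference.

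**Theorem 5.2 (Excess risk).** For every distribution of $(X,Y)$, any measurable empirical risk minimiser $\hat h$ over $\mathcal H$ satisfies
$$\mathbb EL(\hat h)-\min_{\mathcal H}L\le400\,\mathbb E\Gamma_1(\mathbf X).$$
Moreover,
$$\frac{c}{\kappa_n^3}\sup_{\mathbf x\in\mathcal X^n}\Gamma_1(\mathbf x)\ \le\ \mathsf M_n\ \le\ 400\sup_{\mathbf x\in\mathcal X^n}\Gamma_1(\mathbf x).$$

So for $k\ge m+\log n$, empirical risk minimisation is minimax optimal among proper algorithms on every space, up to an absolute constant.

We next compare with covering bounds. Let $\mathtt{Pack}(t)$ be the largest number of points that have amplitude at least $t$ and mutual orbit distances at least $t$.

**Corollary 5.3.** For every representation, every $t\in(0,1]$ and every integer $J\ge0$,
$$\frac t8\min\Big\{1,\sqrt{\mathtt{Pack}(t)/n}\Big\}\ \le\ \mathsf U_n\ \le\ 8\cdot2^{-J}+\frac{16}{\sqrt n}\sum_{j=0}^J2^{-j}\sqrt{\mathtt{Pack}(2^{-j})}.$$
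If $\mathtt{Pack}(t)\asymp t^{-p}$ as $t\to0$ and $p\ne2$, then $\mathsf U_n\asymp n^{-1/\max(p,2)}$, with constants depending only on the function $\mathtt{Pack}$.

In this case $\Theta(\epsilon^{-\max(p,2)})$ examples are necessary and sufficient for expected uniform deviation $\epsilon$, whatever the output dimension.

**Example 5.4.** In Example 4.2 we have $\mathtt{Pack}(t)\le1/t$, $\mathtt{Pack}(t)=0$ for $t>1/\omega$, and $\mathtt{Pack}(1/(2\omega))\ge\omega$. Hence $\mathsf U_n\asymp(\omega n)^{-1/2}$ for $n\ge\omega$. Frequency $\omega$ divides the sample complexity by $\omega$, although the group, the orbits and the stabilisers do not change.

**Example 5.5 (Dimension two).** Let $S_2$ swap the rows of $V=\mathbb R^{2\times k}$.

(i) If it swaps the coordinates of the Euclidean square $[0,1]^2$, then $\mathsf U_n\asymp\sqrt{\log n/n}$. For large $n$ we also have $c\kappa_n^{-3}\sqrt{\log n/n}\le\mathsf M_n\le C\sqrt{\log n/n}$.

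(ii) If it reflects $[-1,1]$, with $\rho(x,x')=|x-x'|^{1/2}$, then $\mathsf U_n\asymp\log n/\sqrt n$.

In both cases $\mathtt{Pack}(t)\asymp t^{-2}$. So the order of the covering numbers does not determine the order of $\mathsf U_n$.

## 6 Related Work

**Learning and Generalisation** The closest work is that of Elesedy (2022) and Petrache & Trivedi (2023). The latter also treats other losses and approximate symmetry, which we do not. Earlier covering arguments are due to Sokolic et al. (2017) and Sannai et al. (2021). Shao et al. (2022) characterise binary classification under invariances. Tahmasebi & Jegelka (2023) obtain minimax rates for invariant, well-specified Sobolev regression on manifolds.

For scalar outputs without symmetry, the arguments behind Corollary 5.3 are classical. See von Luxburg & Bousquet (2004) and, in the language of Wasserstein distances, Weed & Bach (2019). Rakhlin et al. (2017) bound the excess squared risk of general classes by their entropy. The scalar rate in Example 5.5(i) is that of Ajtai et al. (1984). What we add is a single functional with two-sided guarantees for arbitrary spaces, actions and input distributions.

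**Methods** Minimising total effective resistance is studied by Ghosh et al. (2008), and the link between optimal conductors and transport by Bouchitté & Buttazzo (2001). Lemma B.1 uses a discrete form of the diamagnetic inequality (Kato, 1972). Energy bounds for random matching appear in Ambrosio et al. (2019) and Bobkov & Ledoux (2021), and the former also use Lipschitz truncation for a lower bound. Combining a random projection with Kirszbraun's theorem is the method of Johnson & Lindenstrauss (1984). The quadratic offset and its symmetrisation come from Liang et al. (2015).

## A Discussion of Assumptions

Elesedy (2022) takes outputs of norm at most $r$ and a Lipschitz constant, say $K$, in the maximum norm. Dividing the outputs by $r$ and replacing $\rho$ by $K\sqrt d\,\rho/r$ places any such equivariant class inside $\mathcal H$. The trivial group covers classes without symmetry. By Hoeffding's inequality, restoring the term $|y|^2$ changes $\Delta_n$ by at most $\sqrt{\log(2/\delta)/(2n)}$, with probability at least $1-\delta$.

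Our upper bounds use neither Assumption 1 nor Assumption 2 of that paper. Imposing them would not improve Theorem 5.1, since its lower bound holds for every input distribution and rotated labels satisfy Assumption 2.

As printed, Elesedy's Theorem 5.2 would give deviations $O(\sqrt{\log n/n})$ for scalar Lipschitz functions on $[0,1]^3$. The lower bound in Corollary 5.3, whose labels have $|Y|=1$, is of order $n^{-1/3}$ there. The cover in the original proof is a union over net points, where a product is needed. With a product, the entropy becomes the input covering number times the logarithm of the output covering number. This gives the repaired rate quoted in Section 1.

Two questions remain open here. We do not know whether $\kappa_n$ can always be replaced by an absolute constant, and Theorem 5.2 gives no lower bound for improper algorithms.

## B Proofs

We use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

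We also use the Haar average $x\mapsto\int g^{-1}F(gx)\,dg$ of a map $F$. It is equivariant, and it retains any Lipschitz bound of $F$ for an invariant pseudometric. If $F$ is within $\theta$ of an equivariant map on an invariant set, then so is its average.

### B.1 Proof of Proposition 3.1

*Proof.* The maximum, which we call $\gamma$, is attained by Tychonoff's theorem. For an admissible $\Phi$ and any network,
$$\Phi_l(x_l)\le\tfrac12\big(R_l+\mathcal E(\Phi_l)\big),\qquad\sum_{l\le n}\mathcal E(\Phi_l)\le B+\beta\|\Phi\|_n^2 .$$
Summing over $l$ gives $\gamma\le n\Gamma_\beta$.

For the converse, fix $\eta>0$. We claim that there are a finite list $x_1,\dots,x_N$ extending $\mathbf x$ and a number $s\in(0,1)$ such that the constraints
$$|v_i-v_j|^2\le\bar\rho(x_i,x_j)^2+s,\qquad|v_i|^2\le a(x_i)^2+s$$
on $v_1,\dots,v_N\in\mathbb R^n$ force $\sum_{i\le n}\big((v_i)_i-\frac\beta2|v_i|^2\big)\le\gamma+\eta$. If not, apply the finite intersection property in the product of balls of radius 2 indexed by $\{1,\dots,n\}\sqcup\mathcal X$. It yields an admissible map of value at least $\gamma+\eta$, a contradiction.

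This finite convex programme is strictly feasible at $0$. Write $f^l=((v_i)_l)_{i\le N}$. Lagrange duality provides $c_{ij},b_i\ge0$ such that
$$\sum_{l\le n}\Big(f^l_l-\tfrac12\mathcal E(f^l)\Big)+\tfrac12B\le\gamma+\eta\qquad\text{for all }f^1,\dots,f^n,$$
where we have dropped a nonnegative multiple of $s$. Increase the $b_i$ slightly to make them positive, at the cost of a further $\eta$. Since $\sup_f(f_l-\frac12\mathcal E(f))=R_l/2$, we obtain $n\Gamma_\beta\le\gamma+2\eta$. ∎

### B.2 Proof of Theorem 4.1

Fix a network. For $i<j$, take a sequence of group elements along which $\rho_{\mathcal G}(x_i,gx_j)$ tends to $\bar\rho(x_i,x_j)$, and let $g_{ij}$ be a limit point. Let $F$ be an equivariant map into a continuous orthogonal representation. If $F$ is $K$-Lipschitz for $\rho_{\mathcal G}$, then
$$|F(x_i)-g_{ij}F(x_j)|\le K\bar\rho(x_i,x_j).\tag{1}$$
For vectors $v_1,\dots,v_N$ in a finite-dimensional orthogonal representation, define
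$$\mathcal E_{\mathcal G}(v)=\sum_{i<j}c_{ij}|v_i-g_{ij}v_j|^2+\sum_ib_i|v_i|^2+\beta\sum_{i\le n}|v_i|^2 .$$
We apply this form to functions by evaluating them at the vertices. By (1),
$$\mathcal E_{\mathcal G}(h)\le B+\beta\|h\|_n^2\qquad(h\in\mathcal H).\tag{2}$$

**Lemma B.1.** Let $\xi_1,\dots,\xi_n$ be bounded random vectors with $\mathbb E\,\xi_i\xi_j^\top=0$ for $i\ne j$. There is a random variable $\Xi\ge0$ such that
$$\mathbb E\,\Xi^2\le\sum_{i\le n}R_i\,\mathbb E|\xi_i|^2\qquad\text{and}\qquad\Big|\sum_{i\le n}\langle v_i,\xi_i\rangle\Big|\le\Xi\sqrt{\mathcal E_{\mathcal G}(v)}\quad\text{for all }v.$$

*Proof.* The form $\mathcal E_{\mathcal G}$ is positive definite. Let $\Xi$ be the dual norm of the sum of the functionals $v\mapsto\langle v_i,\xi_i\rangle$. The dual norm is Hilbertian, and the cross terms in $\Xi^2$ have mean zero. Since $\big||v_i|-|v_j|\big|\le|v_i-g_{ij}v_j|$, we have
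$$|v_i|^2\le R_i\,\mathcal E(|v_1|,\dots,|v_N|)\le R_i\,\mathcal E_{\mathcal G}(v).$$
So the $i$th functional has squared dual norm at most $R_i|\xi_i|^2$. ∎

*Proof of (a).* Take $\xi_i=Y_i$. Then $\langle h,Y\rangle_n\le\frac12(\Xi^2+\mathcal E_{\mathcal G}(h))$, so (2) gives $Z_\beta\le\frac12(\Xi^2+B)$. Take expectations, and then the infimum over networks. ∎

*Proof of (b).* Put $\gamma=n\Gamma_\beta$, $a_i=a(x_i)$ and $A=\max_{i\le n}a_i$. Since $Z_\beta\ge0$, we may assume $\gamma>0$, and then $A>0$. Let $\Phi$ be optimal in Proposition 3.1. Then
$$A\le2n\gamma,\qquad\beta\|\Phi\|_n^2\le2\gamma.\tag{3}$$
For the first inequality, choose $i$ with $a_i=A$ and test the map with $i$th coordinate $a/n$ and all others zero. For the second, note that shrinking $\Phi$ cannot increase its value, so $\sum_i\Phi_i(x_i)\ge\beta\|\Phi\|_n^2$.

We will also use that, if $K\ge1$ and $h/K\in\mathcal H$, then
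$$\langle h,Y\rangle_n-\tfrac\beta2\|h\|_n^2\le KZ_\beta.\tag{4}$$

**Step 1: an equivariant lift.** If $a_i>0$, define
$$s_i(x)=\Big(1-\frac{2\bar\rho(x,x_i)}{a_i}\Big)_+\operatorname{clip}_1\!\Big(\frac{2h^{x_i}(x)}{a_i}\Big).$$
This map is equivariant, bounded by 1 and $(4/a_i)$-Lipschitz for $\rho_{\mathcal G}$. It equals $e(x_i)$ at $x_i$, and it vanishes wherever $a>3a_i/2$. If $a_i=0$, put $s_i=0$. Define the equivariant map
$$\Psi=\tfrac17(\Phi_is_i)_{i\le n}:\mathcal X\to V^n.$$

Suppose $a(x')\le a(x)$, and write
$$7\big(\Psi_i(x)-\Psi_i(x')\big)=\big(\Phi_i(x)-\Phi_i(x')\big)s_i(x)+\Phi_i(x')\big(s_i(x)-s_i(x')\big).$$
If $s_i(x)\ne s_i(x')$, then $a(x')\le3a_i/2$. Hence $a(x')|s_i(x)-s_i(x')|\le6\rho_{\mathcal G}(x,x')$ for every $i$. As $|\Phi(x')|\le a(x')$, it follows that $\Psi$ is 1-Lipschitz for $\rho_{\mathcal G}$. Also $|\Psi|\le|\Phi|/7$, and $|\Psi|\le A$ because $\Psi$ vanishes wherever $a>3A/2$.

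**Step 2: projection by the labels.** Write $Y_i=e(x_i)O_i$. Define the equivariant linear map $T:V^n\to V$ by $Tv=\sum_iv_iO_i$, and put $u=T\circ\Psi$. The $O_i$ are independent and centred, so
$$\mathbb E\langle u(x_i),Y_i\rangle=\Phi_i(x_i)/7,\qquad\mathbb E|u(x_i)|^2=|\Psi(x_i)|^2.$$
Therefore
$$\mathbb E\big[\langle u,Y\rangle_n-\beta\|u\|_n^2\big]\ge\gamma/7.\tag{5}$$

Let $\Lambda(x,x')$ be the operator norm of $T$ on the span of $\mathcal G\Psi(x)\cup\mathcal G\Psi(x')$. Regard elements of $V^n$ as $m\times kn$ matrices. Each row of an element of this span is a linear combination of the $2m$ rows of $\Psi(x)$ and $\Psi(x')$, and $T$ acts row by row. Lemma C.1 therefore gives
$$\mathbb P\big(\Lambda(x,x')>K_s\big)\le e^{-s},\qquad K_s=6\sqrt{1+(m+s)/k}\qquad(s\ge0).\tag{6}$$
Integrating the tail gives $\mathbb E\Lambda(x,x')^4\le CK_0^4$.

It remains to replace $u$ by a multiple of a hypothesis. We do this in two ways, one for each term in $\kappa_n$.

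**Step 3: arbitrary spaces.** Take $s=\log(28n^5)$. With probability at least $1-n^2e^{-s}$, we have $\Lambda(x_i,x_j)\le K_s$ for all $i,j\le n$. On this event $T$ is $K_s$-Lipschitz on the invariant set $\{0\}\cup\bigcup_i\mathcal G\Psi(x_i)$. Extend it from this set to $V^n$ by Kirszbraun's theorem, and let $F$ be the Haar average of the extension. Then $F(0)=0$, so $(F\circ\Psi)/K_s\in\mathcal H$. Moreover, $F\circ\Psi$ agrees with $u$ on the sample.

Off this event, use $\langle u,Y\rangle_n\le n^{3/2}A$. By (3), (4) and (5),
$$\gamma/7\le K_s\,\mathbb EZ_\beta+2n^{9/2}e^{-s}\gamma\le K_s\,\mathbb EZ_\beta+\gamma/14.$$
Since $K_s\le C\sqrt{1+(m+\log n)/k}$, this proves (b) with the first term of $\kappa_n$.

**Step 4: doubling spaces, truncation.** Suppose $D<\infty$. For an absolute constant $C_0\ge5$, to be chosen at the end, put
$$s=C_0(d+D+\log\log3n),\qquad K=K_s,\qquad K'=7\sqrt d\,K,$$
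$$J=\lceil\log_2(168n^2K')\rceil,\qquad t_j=2^{-j}A,\qquad\theta=K't_J.$$
Then $\theta\le1$, and $3n\theta\le\gamma/28$ by (3). Fix a network with $B+\sum_{i\le n}R_i\le4\gamma$.

For $0\le j\le J$, choose a maximal set $I_j$ of vertices with mutual orbit distances at least $t_j$. Call $q$ a *hub* of $i$ if, for some $j$, we have $q\in I_j$ and $\bar\rho(x_i,x_q)\le2t_j$. Each vertex has at least one hub and at most $(J+1)8^D$. Call $i$ *good* if $\Lambda(x_i,x_q)\le K$ for all its hubs $q$, and *bad* otherwise. By (6), each vertex is bad with probability at most
$$\eta=(J+1)8^De^{-s}.$$

Let $W$ be the union of the orbits of the good vertices. On $W$ we have $|u|\le K|\Psi|\le KA$. We claim that
$$|u(z)-u(z')|\le6K\big(\rho_{\mathcal G}(z,z')+t_J\big)\qquad(z,z'\in W).\tag{7}$$
Put $r=\rho_{\mathcal G}(z,z')$. The claim is immediate if $r>A$. Otherwise take the largest $j\le J$ with $t_j\ge r$, so that $t_j\le\max(2r,t_J)$. By maximality of $I_j$, there are $q\in I_j$ and $z''\in\mathcal Gx_q$ with $\rho_{\mathcal G}(z,z'')<t_j$. Then $\rho_{\mathcal G}(z',z'')<2t_j$, so $q$ is a hub of both good vertices. Passing through $z''$ gives $|u(z)-u(z')|\le3Kt_j$, which proves (7).

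If $W$ is empty, put $h=0$. Otherwise define $F:\mathcal X\to\mathbb R^d$ coordinatewise by McShane's formula
$$F_l(x)=\inf_{z\in W}\big(u_l(z)+6K\rho_{\mathcal G}(x,z)\big).$$
This map is $6\sqrt dK$-Lipschitz for $\rho_{\mathcal G}$, and by (7) it is within $\theta$ of $u$ on $W$. Let $h$ be the Haar average of $x\mapsto\operatorname{clip}_{K|\Psi(x)|}F(x)$. Clipping is 1-Lipschitz in both the vector and the radius, and here it fixes $u(x)$ for $x\in W$. Hence
$$h/K'\in\mathcal H,\qquad|h|\le K|\Psi|,\qquad|u-h|\le\theta\ \text{ on }W.$$

**Step 5: the cost of truncation.** Put $w=u-h$ and $w'=w-\operatorname{clip}_\theta w$. The map $\mathrm{id}-\operatorname{clip}_\theta$ is equivariant and 1-Lipschitz, and $w'$ vanishes at good vertices. Applying (1) to $\Psi$ and $h$ gives
$$|w'(x_i)-g_{ij}w'(x_j)|\le\big(\Lambda(x_i,x_j)+K'\big)\,\bar\rho(x_i,x_j)\,\mathbb 1\{i\text{ or }j\text{ is bad}\}.$$
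We also have
$$|w'(x_i)|\le\big(\Lambda(x_i,x_i)+K'\big)\,|\Phi(x_i)|\,\mathbb 1\{i\text{ is bad}\}.$$
By Cauchy–Schwarz, the fourth moment bound on $\Lambda$ and (3), the energy $\mathcal E_{\mathcal G}(w')$ is bounded by a random variable $Q$ with
$$\mathbb EQ\le CK'^2\sqrt\eta\,\big(B+\beta\|\Phi\|_n^2\big)\le CK'^2\sqrt\eta\,\gamma.$$

Lemma B.1 with $\xi_i=Y_i$ supplies $\Xi$ with $\mathbb E\,\Xi^2\le4\gamma$. Use (4), $|h|^2\le2|u|^2+2|w|^2$ and $|w-w'|\le\theta\le1$ to get
$$\begin{aligned}\langle u,Y\rangle_n-\beta\|u\|_n^2&\le K'Z_\beta+\langle w,Y\rangle_n+\beta\|w\|_n^2\\&\le K'Z_\beta+3n\theta+\Xi\sqrt Q+2Q.\end{aligned}$$
Taking expectations and using (5),
$$\frac\gamma7\le K'\,\mathbb EZ_\beta+\frac\gamma{28}+C\big(K'\eta^{1/4}+K'^2\eta^{1/2}\big)\gamma.$$

Now $K'\le C\sqrt{ds}\le Cs$, $J+1\le Cs\log3n$ and $8^D\log3n\le e^{s/2}$. Hence $K'^4\eta\le Cs^5e^{-s/2}$, with $C$ independent of $C_0$. Since $s\ge C_0$, a large enough $C_0$ makes the last term at most $\gamma/28$. Then $\mathbb EZ_\beta\ge\gamma/(14K')$, which is (b) with the second term of $\kappa_n$. ∎

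### B.3 Proof of Theorem 5.1

*Proof.* For $h\in\mathcal H$, put $v_h=(|h|^2/2,\,h)$. This map is equivariant into $\mathbb R\oplus V$, is $\sqrt2$-Lipschitz for $\rho_{\mathcal G}$, and satisfies $|v_h|^2\le2|h|^2$. So for any network,
$$\mathcal E_{\mathcal G}(v_h)\le2B+2\beta\|h\|_n^2.\tag{8}$$

We have $\ell_h(x,y)=\langle v_h(x),(2,-2y)\rangle$. Condition on the sample and let the $\sigma_i$ be independent uniform signs. Lemma B.1, with $\beta=0$ and $\xi_i=\sigma_i(2,-2Y_i)$, gives
$$\mathbb E_\sigma\sup_h\Big|\sum_i\sigma_i\ell_h(X_i,Y_i)\Big|\le\Big(16B\sum_{i\le n}R_i\Big)^{1/2}\le2\Big(B+\sum_{i\le n}R_i\Big).$$
Thus the empirical Rademacher complexity of the loss class is at most $4\Gamma_0(\mathbf X)$. Symmetrisation gives the bound in expectation.

For a $[0,1]$-valued class, Mohri et al. (2018, Theorem 3.3) show that, with probability at least $1-\delta$, the one-sided uniform deviation is at most twice the empirical Rademacher complexity plus $3\sqrt{\log(2/\delta)/(2n)}$. Our losses lie in $[-1,3]$. Rescaling, and applying the result to both signs with $\delta/2$, gives the bound in probability.

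With rotated labels, $\mathbb E[Y\mid X]=0$. The signed deviations of $h$ and $-h$ then differ by $4\langle h,Y\rangle_n/n$. Hence $\Delta_n\ge2Z_0/n$, and Theorem 4.1(b) finishes the proof. ∎

### B.4 Proof of Theorem 5.2

*Proof.* Throughout, $\beta=1$.

**Upper bound.** Write $P$ and $P_n$ for population and empirical means. Let $h^*$ minimise $L$ over $\mathcal H$, and put $\zeta=y-h^*(x)$. For $f\in\mathcal H-h^*$, the excess loss of $h^*+f$ is $q_f=|f|^2-2\langle f,\zeta\rangle$. Convexity of $\mathcal H$ gives $Pq_f\ge P|f|^2$. For $f=\hat h-h^*$ we also have $P_nq_f\le0$, so
$$Pq_f\le2(P-P_n)q_f-P|f|^2=(P-P_n)G_f-\tfrac12(P+P_n)|f|^2,$$
where $G_f=\frac32|f|^2-4\langle f,\zeta\rangle$.

Take the supremum over $f$, replace $P$ by an independent sample using Jensen's inequality, and swap corresponding points of the two samples at random. The last term is unchanged by the swaps. Splitting the supremum between the two samples, we obtain
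$$\mathbb EL(\hat h)-L(h^*)\le\frac2n\,\mathbb E\sup_f\sum_i\Big(\sigma_iG_f(X_i,Y_i)-\tfrac12|f(X_i)|^2\Big).$$

Each $f$ equals $2h$ for some $h\in\mathcal H$. Then $G_f=\langle v_h,(12,-8\zeta)\rangle$, and $|(12,-8\zeta)|\le20$. Condition on the sample and apply Lemma B.1 with $\xi_i=\sigma_i(12,-8\zeta_i)/20$. By (8), the sum above is at most
$$20\,\Xi\sqrt{\mathcal E_{\mathcal G}(v_h)}-2\|h\|_n^2\le100\,\Xi^2+2B.$$
Optimising the network bounds the conditional mean of the supremum by $200n\Gamma_1(\mathbf X)$, as required.

**Lower bound.** Fix $\mathbf x$ and repeat each entry $M$ times, giving a list $\mathbf z$ of length $Mn$. Put $\gamma=Mn\,\Gamma_1(\mathbf z)$. Replacing each coordinate $\Phi_i$ of an admissible map by $M$ copies of $\Phi_i/M$ preserves admissibility and the value in Proposition 3.1. Hence $\gamma\ge n\Gamma_1(\mathbf x)$.

Draw independent rotated labels $Y_i$ at the $z_i$, and let the data distribution be uniform on the pairs $(z_i,Y_i)$. Then
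$$L(h)=-\frac2{Mn}\,S(h),\qquad S(h)=\langle h,Y\rangle_{Mn}-\tfrac12\|h\|_{Mn}^2.$$
By Theorem 4.1(b), $\mathbb E\sup_{\mathcal H}S\ge c\gamma/\kappa_{Mn}$.

A training sample of size $n$ reveals the labels on a random index set $I$. This set is independent of the labels, and $\mathbb P(i\in I)\le1/M$. Given $I$ and the revealed labels, the remaining labels are centred and independent of the output $\hat h$ of the algorithm. They therefore contribute nothing to $\mathbb ES(\hat h)$.

Apply Lemma B.1 to a network over $\mathbf z$, with $\xi_i=Y_i\mathbb 1\{i\in I\}$. Since $\hat h\in\mathcal H$, (2) gives
$$\mathbb ES(\hat h)\le\mathbb E\Big[\frac{\sqrt M}2\,\Xi^2+\frac{B+\|\hat h\|_{Mn}^2}{2\sqrt M}-\frac12\|\hat h\|_{Mn}^2\Big]\le\frac{B+\sum_{i\le Mn}R_i}{2\sqrt M}.$$
Thus $\mathbb ES(\hat h)\le\gamma/\sqrt M$.

Each term in the definition of $\kappa_n$ satisfies $\kappa_{Mn}^2\le2\kappa_n^2+\log M$. For the second term, use $\log 3Mn\le(1+\log M)\log3n$ and $d\log(1+\log M)\le d^2+\log M$. So $M=\lceil C\kappa_n^2\rceil$, with $C$ large, ensures $c/\kappa_{Mn}\ge2/\sqrt M$. The expected excess risk, averaged over the labels, is then at least
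$$\frac2{Mn}\cdot\frac\gamma{\sqrt M}\ge\frac{2\,\Gamma_1(\mathbf x)}{M^{3/2}}.$$
Some realisation of the labels attains at least this value. ∎

### B.5 Proof of Corollary 5.3

*Proof.* For the upper bound we may assume that the packing numbers involved are finite. Put $t_j=2^{-j}$ and let $E_j$ attain $\mathtt{Pack}(t_j)$. Adjoin a ground point $o$, and set $\Phi(o)=0$ for admissible $\Phi$.

If $a(x)\ge t_j$, let $p_j(x)$ be a point of $E_j$ within orbit distance $t_j$ of $x$. Otherwise let $p_j(x)=o$. Also put $p_j(o)=o$ and $p_{-1}\equiv o$. In all cases $|\Phi(x)-\Phi(p_j(x))|\le t_j$.

Move each $x_i$ successively by $p_J,p_{J-1},\dots,p_{-1}$, and telescope $\sum_i\Phi_i(x_i)$. The first move contributes at most $nt_J$. Suppose $n_z$ indices pass through $z\in E_j$ at level $j$. They read distinct coordinates of $\Phi(z)-\Phi(p_{j-1}(z))$, so together they contribute at most $2t_j\sqrt{n_z}$. By Cauchy–Schwarz,
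$$n\Gamma_0\le nt_J+2\sum_{j=0}^Jt_j\sqrt{n\,\mathtt{Pack}(t_j)}.$$
Now apply Theorem 5.1.

For the lower bound, assume $q=\min\{n,\mathtt{Pack}(t)\}\ge1$ and take $q$ points of a packing. Let $X$ be uniform on them, and let $Y=\sigma e(X)$ for a uniform sign $\sigma$. For each such point $z$, the map
$$x\mapsto\big(1-2\bar\rho(x,z)/t\big)_+\operatorname{clip}_1\big(2h^z(x)/t\big)$$
is equivariant, is $(4/t)$-Lipschitz, and equals $e(z)$ at $z$. At most one of these maps is nonzero at any point, so $t/8$ times any signed sum of them lies in $\mathcal H$. As in Section B.3,
$$\Delta_n\ge\frac t{4n}\sum_z|\zeta_z|,\qquad\zeta_z=\sum_{i:X_i=z}\sigma_i.$$
Here $\mathbb E\zeta_z^2=n/q$ and $\mathbb E\zeta_z^4\le4(n/q)^2$. Hölder's inequality gives $\mathbb E|\zeta_z|\ge\frac12\sqrt{n/q}$, which proves the lower bound.

For $p>2$, take $t$ and $2^{-J}$ of order $n^{-1/p}$. For $p<2$, fix a small $t$ and let $J\to\infty$. ∎

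## C Additional Results

### C.1 Concentration of Measure

**Lemma C.1.** Let $U$ be a subspace of $(\mathbb R^k)^n$ of dimension at most $2m$, and let the $O_i$ be independent Haar orthogonal matrices. For $s\ge0$, the norm of $w\mapsto\sum_iw_iO_i$ on $U$ exceeds $6\sqrt{1+(m+s)/k}$ with probability at most $e^{-s}$.

*Proof.* This is the standard net argument. A coordinate of a uniform unit vector in $\mathbb R^k$ is symmetric, and its even moments are at most those of $N(0,1/k)$. So for unit vectors $w\in U$ and $v\in\mathbb R^k$,
$$\mathbb P\Big(\Big\langle\sum_iw_iO_i,v\Big\rangle>r\Big)\le e^{-kr^2/2}.$$
The norm is at most twice the maximum of this form over $\frac14$-nets of the two unit spheres. The nets can be chosen with at most $9^{2m}$ and $9^k$ points. Take $kr^2/2=(2m+k)\log9+s$ and apply a union bound. ∎

### C.2 Details of Example 5.5

In both parts $V$ contains an invariant unit vector $v_0$. Hence $a\equiv1$, and $fv_0\in\mathcal H$ for every invariant 1-Lipschitz function $f$ with $|f|\le1$.

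**(i)** The orbit space is the Euclidean triangle $\{x\in[0,1]^2:x^{(1)}\ge x^{(2)}\}$. For the upper bounds we follow Bobkov & Ledoux (2021). An admissible $\Phi$ extends by reflections to a 2-periodic, 1-Lipschitz map on $\mathbb R^2$. Its Fourier coefficients $\hat\Phi(\nu)\in\mathbb C^n$, for $\nu\in\mathbb Z^2$, satisfy $|\hat\Phi(0)|\le1$ and $\pi^2\sum_\nu|\nu|^2|\hat\Phi(\nu)|^2\le2$. Convolution with a Gaussian of covariance $I/n$ moves $\Phi$ by at most $\sqrt{2/n}$. By Cauchy–Schwarz,
$$\sum_i\Phi_i(x_i)\le\sqrt{2n}+\sqrt n\sum_\nu|\hat\Phi(\nu)|e^{-\pi^2|\nu|^2/(2n)}\le C\sqrt{n\log2n}.$$
This bounds $\Gamma_0$, and hence $\mathsf U_n$ and $\mathsf M_n$.

Let $X$ be uniform on the square $[\frac12,1]\times[0,\frac12]$, and let $Y=\sigma v_0$. The expected Wasserstein-1 distance between the uniform law on a square and its empirical measure is of order $\sqrt{\log n/n}$ (Ajtai et al., 1984). By symmetrisation this distance is at most $2\,\mathbb EZ_0/n\le\mathbb E\Delta_n$. This gives the lower bound on $\mathsf U_n$.

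For $\mathsf M_n$, let $n=q^2$ and let $\mathbf x$ be a $q\times q$ grid of spacing $1/(2q)$ in that square. On the triangle, define
$$\Phi_i(x)=\frac\alpha{\sqrt n}\sum_{n^{1/3}\le|\nu|\le q/3}\frac{e^{4\pi\mathrm i\,\nu\cdot(x-x_i)}}{|\nu|^2}.$$
This is real by symmetry. By Parseval's identity on the grid, $|\Phi|^2\le C\alpha^2n^{-2/3}$ and $\Phi$ has Lipschitz constant at most $C\alpha\sqrt{\log n}$. So $\Phi$ is admissible for $\alpha=c/\sqrt{\log n}$. For large $n$, Proposition 3.1 gives $n\Gamma_1\ge c\sqrt{n\log n}-Cn^{1/3}$. Theorem 5.2 yields the claim for squares $n$, and monotonicity of $\mathsf M_n$ extends it to all large $n$.

**(ii)** The orbit space is $[0,1]$ with the metric $|x-x'|^{1/2}$, and Corollary 5.3 gives the upper bound. For the lower bound, take $X$ uniform on $[0,1]$ and $Y=\sigma v_0$.

Place a tent of height $2^{-j/2}$ on each dyadic interval of length $2^{-j}\ge1/n$. Any signed sum of these tents is bounded by $C$, and its increments are at most
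$$2\sum_j\min\{2^{-j/2},\,2^{j/2}|x-x'|\}\le C|x-x'|^{1/2}.$$
Give each tent $\tau$ the sign of $\sum_i\sigma_i\tau(X_i)$. The moment comparison in Section B.5 gives $\mathbb E|\sum_i\sigma_i\tau(X_i)|\ge c\,2^{-j}\sqrt n$ for each of the $2^j$ tents at level $j$. Summing over levels, $\mathbb EZ_0\ge c\sqrt n\log n$, and so $\mathsf U_n\ge c\log n/\sqrt n$. ∎
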